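\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Gaussian Graphical Regression with Unmeasured Covariates:\\ A Sharp Threshold in the Number of Replicates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
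\maketitle

\begin{abstract}
Gaussian graphical regression describes how covariates, such as genetic variants, modify the edges of a conditional independence graph. Its existing theory assumes that the measured covariates explain all differences between the networks of different subjects. In this paper, we give each subject a baseline network drawn from an unknown distribution, independently of the covariates, and determine when covariate effects can still be estimated at a polynomial rate. Suppose that each of $q$ binary covariates modifies at most $s$ edges among $p$ responses, and that each of $n$ subjects is measured $m$ times. If $m\ge s+1$, all effects can be estimated at the rate $\sqrt{s\log(pq)/n}$, with no sparsity in the baselines and no limit on the number of active covariates. If $m\le s$, the minimax rate lies between $(\log n)^{-2m}$ and $(\log n)^{-1}$. In the usual design with one measurement per subject, it is exactly $1/\log n$ for every $s\ge2$. The estimator is built on an exact randomized procedure that adds a known rank-one matrix to an unknown precision matrix at the cost of one replicate. The lower bound comes from differential equations satisfied by every expectation that $m$ replicates can estimate.
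\end{abstract}

\section{Introduction}
In a Gaussian graphical model (GGM), the edges among $p$ responses are the nonzero off-diagonal entries of their precision matrix $\Omega$, and a missing edge expresses conditional independence \citep{lauritzen}. Sparse estimators such as that of \citet{mb} have made GGMs a standard description of gene networks. Co-expression quantitative trait locus studies go a step further and ask which edges a genetic variant changes, and by how much.

Gaussian graphical regression addresses this question through the specification
\begin{equation}\label{eq:ggr}
X\mid U=u\sim N\bigl(\mu(u),\Omega(u)^{-1}\bigr),\qquad \Omega(u)=B_0+\sum_{h=1}^q u_hB_h .
\end{equation}
\citet{zl} take $\mu(u)=\Gamma u$ and estimate the sparse matrices $B_h$ in two stages. \citet{ly} make the natural parameter $\Omega(u)\mu(u)$ linear instead, which gives a jointly convex problem. Both obtain errors of order $n^{-1/2}$, up to sparsity and logarithmic factors. Related work treats multi-task estimation \citep{zl2}, inference \citep{meng} and positive definite estimation \citep{wg}.

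These guarantees require that two subjects with the same covariates have the same network. The two data analyses of \citet{ly} use $118$ binary genotypes and $11$ binary dietary indicators, and neither list can be expected to contain every cause of network variation. In linear regression this would be a minor concern: an omitted variable that is independent of the regressors joins the error term and changes only a constant. We ask what such a variable costs in graphical regression.

To this end, we replace $B_0$ by a random matrix that is specific to the subject, independent of $U$, and otherwise arbitrary apart from eigenvalue bounds. Each subject contributes $m$ centered replicates, and each covariate modifies at most $s$ edges. For fixed $s$ and $m$, the minimax error $\epsilon^*_n$ for the effects $B_h$ satisfies
\begin{equation}\label{eq:main}
\epsilon_n^*\asymp\sqrt{\frac{\log(pq)}{n}}\quad\text{if } m\ge s+1,
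\qquad
\frac1{(\log n)^{2m}}\precsim\epsilon_n^*\precsim\frac1{\log n}\quad\text{if } m\le s .
\end{equation}
Thus, with one measurement per subject, no method estimates the effect of a randomized treatment on a single edge between two responses at a uniform polynomial rate. A second measurement restores the parametric rate.

Random subject-specific networks have been studied mainly in neuroimaging. The closest work we know is \citet{yue}, who use nodewise linear mixed models for inference on a sparse population network. Our baselines need not be sparse, individually or on average. \citet{zcl} estimate a sparse difference of two possibly dense precision matrices. We use their matrix identity, but their baseline is common to all subjects. Our model is an incidental parameter problem \citep{ns,kw}, and the search for equations that are free of the baseline is what \citet{bonhomme} calls functional differencing. Other mixture models exhibit vanishing information \citep{chamberlain}, logarithmic rates for a scalar parameter \citep{bm}, or a threshold in the number of observations per group \citep{vs}. To our knowledge, neither side of \eqref{eq:main} was known.

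The paper proceeds as follows. Section~\ref{sec:model} sets out the model and the rank-one update. Section~\ref{sec:est} turns the update into an estimator. Section~\ref{sec:theory} states the upper and lower bounds and compares them with earlier guarantees. Proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:ext} adds covariate effects on the natural mean parameter, and shows that the lower bounds arise from \eqref{eq:ggr} itself when covariates are omitted.

We write $[p]=\{1,\dots,p\}$ and $\langle M,M'\rangle=\tr(M^\top M')$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_\op$, and $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. For symmetric $M$, the decomposition into positive and negative parts is $M=M_+-M_-$. An \emph{edge} of $M$ is a pair $j<k$ with $M_{jk}\ne0$. The notation $a\precsim b$ means $a\le Cb$, and $a\asymp b$ means that both $a\precsim b$ and $b\precsim a$. Positive constants $c,C$ may change from line to line.

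\section{Model Formulation and Unmeasured Covariates}\label{sec:model}

\subsection{Subject-Specific Baseline Networks}
Each subject has covariates $U\in\{0,1\}^q$ and an unobserved symmetric matrix $A\in\R^{p\times p}$ with unknown law $G$. Given $(A,U)$, the $m$ columns of $X\in\R^{p\times m}$ are independent with law
\begin{equation}\label{eq:model}
N(0,\Omega^{-1}),\qquad \Omega=A+\sum_{h=1}^qU_hB_h .
\end{equation}
We observe $n$ independent copies of $(U,X)$. If \eqref{eq:ggr} holds with further covariates that were not recorded, then $A$ is $B_0$ plus their contribution.

Centered responses correspond to the oracle setting of \citet{zl} and \citet{ly}, in which the mean is known. Our lower bounds therefore owe nothing to mean estimation. One additional replicate extends the upper bounds to arbitrary means (Appendix~\ref{app:ext}).

\subsection{Why Averaging over Subjects Fails}
Let $q=1$, $\Sigma_0=A^{-1}$ and $\Sigma_1=(A+B_1)^{-1}$. The identity
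\begin{equation}\label{eq:resolvent}
\Sigma_0-\Sigma_1=\Sigma_1B_1\Sigma_0
\end{equation}
determines $B_1$ when $A$ is constant \citep{zcl}. When $A$ is random, its average involves the joint law of $\Sigma_0$ and $\Sigma_1$, whereas each subject is seen at only one value of the covariate. Substituting pooled covariance matrices gives the wrong answer. For example, if $A=aI$ with $a$ random, then
\[
(\EE\Sigma_1)^{-1}-(\EE\Sigma_0)^{-1}=\frac{\EE a^{-2}}{(\EE a^{-1})^2}\,B_1+O(\|B_1\|_\op^2).
\]

\subsection{An Exact Update of an Unknown Precision Matrix}
Our remedy is to change the precision matrix of each subject before averaging. Given $X\in\R^{p\times(k+1)}$ with $k\ge1$, and a nonzero $v\in\R^p$, carry out the following steps.
\begin{enumerate}
\item Set $y=X^\top v$ and $z=\|y\|_2^2/2$. Take an orthogonal matrix $Q$, depending only on $y$, with first column $y/\|y\|_2$. Write $XQ=[x_0,x_1,\dots,x_k]$.
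\item Draw $N\sim\mathrm{Poisson}(z)$, and then $t\sim\mathrm{Beta}(k/2,\,N+1/2)$.
\item Draw a uniformly random orthogonal $O\in\R^{k\times k}$, and return
\[
X'=\bigl[\sqrt t\,x_0+\sqrt{1-t}\,x_k,\ x_1,\dots,x_{k-1}\bigr]\,O .
\]
\end{enumerate}

\begin{proposition}\label{prop:update}
For every $\Omega\succ0$, if the $k+1$ columns of $X$ are independent $N(0,\Omega^{-1})$, then the $k$ columns of $X'$ are independent $N\bigl(0,(\Omega+vv^\top)^{-1}\bigr)$.
\end{proposition}

The procedure does not use $\Omega$. By iteration, $m$ replicates yield an exact draw from $N(0,(\Omega+M)^{-1})$ for any known $M\succeq0$ of rank at most $m-1$. Its ingredients are familiar from methods for splitting an observation: conjugate randomization \citep{leiner}, beta thinning of a gamma variable \citep{neufeld}, and rotation of Gaussian replicates \citep{dharamshi}.

\section{Estimation}\label{sec:est}
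We estimate each $B_h$ separately. Suppose that the eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$ and that the edges of $B_h$ are \emph{covered} by $d\le m-1$ nodes, meaning that every edge has an endpoint among them. Any $s$ edges are covered by $s$ nodes.

\subsection{An Estimating Equation Free of the Baseline}
Define
\[
A_h=A+\sum_{l\ne h}U_lB_l,\qquad \pi_h=\PP(U_h=1\mid U_{-h}),\qquad W_h=\frac{U_h}{\pi_h}-\frac{1-U_h}{1-\pi_h}.
\]
Let $B$ be a symmetric candidate with zero diagonal whose edges are covered by $d$ nodes. Its quadratic form vanishes on a subspace of codimension $d$, so $B_+$ and $B_-$ have rank at most $d$. Put $M=B_+$ for a subject with $U_h=0$ and $M=B_-$ for a subject with $U_h=1$. Use Proposition~\ref{prop:update} to generate $Y\sim N(0,(\Omega+M)^{-1})$. In the two cases, its conditional covariance is
\[
S_0=(A_h+B_+)^{-1}\qquad\text{or}\qquad S_1=(A_h+B_h+B_-)^{-1}.
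\]
These agree for every baseline when $B=B_h$. As in \eqref{eq:resolvent}, $S_1-S_0=S_1(B-B_h)S_0$. If $A$ is independent of $U$, then $g(B)=W_hYY^\top$ therefore satisfies
\begin{equation}\label{eq:ee}
\EE\,g(B)=\EE(S_1-S_0)=\cA_B(B-B_h),\qquad \cA_B=\tfrac12\,\EE(S_0\otimes S_1+S_1\otimes S_0).
\end{equation}
For $\|B\|_\op\le2\kappa$, the operator $\cA_B$ is symmetric with spectrum in $[1/\Lambda,\Lambda]$, where $\Lambda=9\kappa^2$.

\subsection{Optimization}\label{sec:opt}
We solve \eqref{eq:ee} by proximal steps on fresh batches of growing size, in the manner of multi-epoch methods for sparse stochastic optimization \citep{anw}. Given $N$ subjects and a closed convex set $\cK$, let
\[
\ell=10\log(pq),\qquad\rho=1-\Lambda^{-2},\qquad T=\Bigl\lceil\frac{\log(N/\ell)}{2\log(1/\rho)}\Bigr\rceil,\qquad n_j=\lfloor(1-\rho)\rho^jN\rfloor .
\]
Start at $\xi=0$. For $j=T-1,\dots,0$, evaluate $g(\xi)$ on $n_j$ new subjects. Split them into $\lceil8(\ell+j)\rceil$ equal blocks, discarding any remainder, and let $\hat g$ be the entrywise median of the block averages. Then update
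\begin{equation}\label{eq:prox}
\xi\leftarrow\argmin_{\xi'\in\cK}\ \langle\hat g,\xi'\rangle+\frac\Lambda2\|\xi'-\xi\|_F^2+\lambda_j\|\xi'\|_1,\qquad\lambda_j=C\sqrt{\frac{\ell+j}{n_j}} .
\end{equation}

\subsection{Selecting the Covering Nodes}\label{sec:select}
For each set $V$ of $d$ nodes, let $\cK_V$ consist of the symmetric matrices with zero diagonal and operator norm at most $\kappa$ whose edges are covered by $V$. Run \eqref{eq:prox} over $\cK_V$ on half of the subjects and keep the $s$ edges of largest magnitude. Discard the resulting candidate if its operator norm exceeds $2\kappa$.

For each remaining candidate $B$, let $\bar g(B)$ be the average of $g(B)$ over the other half. The estimator $\hat B_h$ is the candidate minimizing $\|\bar g(B)\|_{(4s)}$, the Euclidean norm of the $4s$ entries of largest magnitude. If none remains, set $\hat B_h=0$. In total, $O(qp^d\log n)$ convex programs are solved.

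\section{Theoretical Properties}\label{sec:theory}
We state the assumptions, give the upper and lower bounds, and then combine them into the threshold \eqref{eq:main}. Throughout, $p\ge2$.

\begin{assumption}\label{as:u}
The covariates $U$ are independent of $A$ and have a known law with $\pi_0\le\pi_h\le1-\pi_0$ for all $h\in[q]$, where $\pi_0>0$ is a constant.
\end{assumption}
\begin{assumption}\label{as:eig}
The eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$ almost surely, where $\kappa>1$ is a constant.
\end{assumption}
\begin{assumption}\label{as:sparse}
Each $B_h$, $h\in[q]$, is symmetric with zero diagonal and at most $s$ edges.
\end{assumption}

Assumption~\ref{as:u} describes a randomized design and permits dependence among the covariates. Assumption~\ref{as:eig} is the only restriction on $G$. The zero diagonal in Assumption~\ref{as:sparse} follows \citet{zl} and \citet{ly}. All $q$ covariates may be active.

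\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:u}--\ref{as:sparse}, suppose that the edges of each $B_h$ are covered by some set of $d\le s$ nodes, and that $m\ge d+1$. There is a constant $C$, depending only on $\kappa$ and $\pi_0$, such that if $n\ge Cs\log(pq)$, then
\[
\max_{h\in[q]}\|\hat B_h-B_h\|_F\le C\sqrt{\frac{s\log(pq)}n}
\]
with probability at least $1-(pq)^{-2}$. In particular, $m\ge s+1$ always suffices.
\end{theorem}

The next theorem shows that one replicate fewer is not enough. For an $r\times r$ matrix $B$ and a law $G$ on $r\times r$ matrices, let $P^n_{B,G}$ be the law of the sample when $B_1=B$ and the baseline has law $G$. All other effects are zero, and the remaining $p-r$ responses are independent standard normal.

\begin{theorem}\label{thm:lower}
Fix $m\ge1$ and symmetric $r\times r$ matrices $B$ and $H$ such that the eigenvalues of $I\pm B/2$ lie in $(1/\kappa,\kappa)$. Suppose that either
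\begin{enumerate}
\item[(a)] $r=2m$, $H=J$ and $B=bJ$, where $b>0$ and $J$ is the adjacency matrix of $m$ disjoint edges; or
\item[(b)] $\rank(B)\ge2m+1$, and $H$ is arbitrary.
\end{enumerate}
There is $c>0$ such that, for all large $n$ and all $0<\delta\le c(\log n)^{-2m}$, some laws $G,G'$ satisfy
\[
\mathrm{TV}\bigl(P^n_{B-\delta H,\,G},\ P^n_{B,\,G'}\bigr)\le1/n,
\]
with Assumption~\ref{as:eig} holding in both models.
\end{theorem}

Case (a) locates the threshold. Case (b) shows that the difficulty is not confined to special effects: it occurs at every sufficiently small effect of rank above $2m$, and in every direction. Consistent estimation nevertheless remains possible, and for a single replicate we obtain the exact rate.

\begin{theorem}\label{thm:log}
\textup{(i)} Under Assumptions~\ref{as:u}--\ref{as:sparse}, for any $m\ge1$ and $n\ge C\log(pq)$, there are estimators with
\[
\max_{h\in[q]}\|\tilde B_h-B_h\|_F\le\frac{C}{\log\{n/\log(pq)\}}
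\]
with probability at least $1-(pq)^{-2}$. Here $C$ depends on $s$, $\kappa$ and $\pi_0$.

\textup{(ii)} Let $m=1$, and let $J$ be the adjacency matrix of two disjoint edges. For small $b>0$, the conclusion of Theorem~\ref{thm:lower} holds with $B=bJ$, $H=-J$ and all $0<\delta\le c/\log n$.
\end{theorem}

Fix the law of $U$. Define the minimax error $\epsilon_n^*$ as the infimum of those $\epsilon$ for which some estimator satisfies $\PP(\max_h\|\hat B_h-B_h\|_F>\epsilon)\le1/4$ in every model obeying Assumptions~\ref{as:u}--\ref{as:sparse}.

\begin{corollary}\label{cor:threshold}
Fix $s,m\ge1$ and $c_0>0$, and let $p\ge2s$ and $\log(pq)\le n^{1-c_0}$. Then \eqref{eq:main} holds for all large $n$. If $m=1$ and $s\ge2$, then $\epsilon^*_n\asymp1/\log n$.
\end{corollary}

\begin{corollary}\label{cor:support}
Fix $s$ and $m$, let $p\ge2s$, and suppose that every nonzero effect has magnitude at least $\delta$, with $\delta$ small. If $m\ge s+1$, then $C\delta^{-2}s\log(pq)$ subjects suffice to recover all edges of all $B_h$ with probability at least $3/4$. If $m\le s-2$, then at least $\exp(c\,\delta^{-1/(2m)})$ subjects are necessary.
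\end{corollary}

\subsection{Understanding the Theoretical Guarantees}
The results of \citet{zl} and \citet{ly} concern $m=1$ and a point mass $G$ at a sparse matrix. Corollary~\ref{cor:threshold} shows that their polynomial rates cannot be extended to a general $G$ by any choice of loss, penalty or algorithm. Reaching accuracy $\epsilon$ then takes $\exp\{\Theta(1/\epsilon)\}$ subjects, already for four responses and one covariate. Proposition~\ref{prop:diag} shows that in high dimensions the lower bounds persist when conditional variances are constant across subjects, as those papers assume.

Detecting that a covariate has some effect remains easy. At $B=0$, identity \eqref{eq:ee} needs only one replicate, and it implies that some entry of $\EE g(0)$ has magnitude at least $c\|B_h\|_F/\sqrt s$. Below the threshold, the hard questions are how large the effect is and which edges carry it.

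Above the threshold, Theorem~\ref{thm:upper} gives the usual rate for $s$ sparse coefficients. It requires sparsity only within each covariate. By comparison, \citet{ly} require the number of nonzero coefficients at a node, summed over the mean, the baseline and all covariates, to be $o\{\sqrt n/(\log n\log(pq))\}$. The number of replicates needed is governed by the cover size $d$. If a variant acts through one unknown gene, two replicates suffice, however many edges of that gene it changes.

Finally, the cost of the update is optimal. If $m$ replicates could produce a draw with precision $\Omega+M$ for every $M\succeq0$ of rank $m$, the proof of Theorem~\ref{thm:upper} would apply with $d=m$ and contradict Theorem~\ref{thm:lower}(a).

\section{Discussion}
When networks vary for reasons that are not measured, the feasibility of graphical regression depends on the number of replicates per subject. This favors designs with several conditionally independent measurements of each subject over designs that only enlarge the cohort.

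Several questions remain. We have not determined the power of $\log n$ when $2\le m\le s$ or $m=s=1$. The results concern binary covariates with a known law, and the threshold may differ for continuous covariates. The lower bounds are worst-case statements over $G$, so a correctly specified parametric model for the baselines may escape them. The search over covering sets is exponential in $d$, and we have not studied the numerical performance of the estimator.

\appendix
\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{Technical Lemmas}
\begin{lemma}[\citealt{lm}, Theorem 2; \citealt{vershynin}, Proposition 5.16]\label{lem:conc}
Let $Z_1,\dots,Z_N$ be i.i.d., and let $x\ge1$ satisfy $N\ge\lceil8x\rceil$. The median of $\lceil8x\rceil$ equal block averages is within $C\sqrt{\mathrm{Var}(Z_1)\,x/N}$ of $\EE Z_1$ with probability at least $1-e^{-x}$. The sample mean is within $C\|Z_1\|_{\psi_1}\sqrt{x/N}$ of $\EE Z_1$ with probability at least $1-2e^{-x}$, where $\|\cdot\|_{\psi_1}$ is the sub-exponential norm.
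\end{lemma}

\begin{lemma}\label{lem:iter}
Let $\cK$ be a closed convex set in dimension at most $p^2$ containing $0$ and a point $\xi^*$ with at most $2s$ nonzero entries. Suppose that, for every $\xi\in\cK$, the entries of $g(\xi)$ have variance at most $C_0$ and
\[
\EE g(\xi)=\cA_\xi(\xi-\xi^*)+e_\xi,
\]
where $\cA_\xi$ is symmetric with spectrum in $[1/\Lambda,\Lambda]$ and $\|e_\xi\|_F\le\epsilon$. If $N\ge C\ell$, then with probability at least $1-2p^2e^{-\ell}$ the output of \eqref{eq:prox} satisfies
\[
\|\hat\xi-\xi^*\|_F\precsim(\|\xi^*\|_F+\sqrt s)\sqrt{\ell/N}+\epsilon .
\]
The constants depend only on $C_0$ and $\Lambda$.
\end{lemma}
\begin{proof}
For $j<T$ we have $\rho^j\ge\sqrt{\ell/N}$ and $j\precsim\log(N/\ell)$. Hence $n_j\asymp\rho^jN$ and $n_j\ge\lceil8(\ell+j)\rceil$. Apply Lemma~\ref{lem:conc} conditionally on the earlier batches. With the stated probability, every entry of $\hat g-\EE g(\xi)$ is at most $\lambda_j$ in magnitude at every step.

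Let $\Delta$ and $\Delta'$ be the errors before and after step $j$. Optimality in \eqref{eq:prox}, together with $\|\Lambda I-\cA_\xi\|_\op\le\Lambda\rho$, gives
\begin{align*}
\Lambda\|\Delta'\|_F^2&\le\langle\Lambda\Delta-\hat g,\Delta'\rangle+\lambda_j\bigl(\|\xi^*\|_1-\|\xi^*+\Delta'\|_1\bigr)\\
&\le(\Lambda\rho\|\Delta\|_F+\epsilon)\|\Delta'\|_F+\lambda_j\bigl(\|\Delta'\|_1+\|\xi^*\|_1-\|\xi^*+\Delta'\|_1\bigr).
\end{align*}
Entries outside the support of $\xi^*$ cancel in the last bracket, which is therefore at most $2\sqrt{2s}\|\Delta'\|_F$. Thus $\|\Delta'\|_F\le\rho\|\Delta\|_F+C(\epsilon+\sqrt s\lambda_j)$. Iterate, using $\rho^T\le\sqrt{\ell/N}$ and $\sum_j\rho^j\lambda_j\precsim\sqrt{\ell/N}\sum_j\rho^{j/2}\sqrt{1+j}$.
\end{proof}

The next lemma is a form of the Euler--Maclaurin formula. It converts a derivative into a finite shift.

\begin{lemma}\label{lem:em}
Let $L\ge1$ be an integer, $H$ a direction, and $w>0$ a function on an open set $\cO$. Suppose that for each $A\in\cO$ the map $\zeta\mapsto w(A+\zeta H)$ extends holomorphically to $|\zeta|\le\rho_0$, with $|w(A+\zeta H)|\le e^{C_0L|\zeta|}w(A)$. There is $c=c(\rho_0,C_0)>0$ such that for $|\delta|\le c/L$, some $\tilde w$ satisfies $w/2\le\tilde w\le3w/2$ and
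\[
|\tilde w(A+\delta H)-\tilde w(A)-\delta\,\partial_Hw(A)|\le e^{-L}w(A)
\]
whenever the segment from $A$ to $A+\delta H$ lies in $\cO$.
\end{lemma}
\begin{proof}
Cauchy's estimate on the circle of radius $\rho_0k/(L+1)$ gives $|\partial_H^kw|\le(C_1L)^kw$ for $1\le k\le L+1$. Write $z/(e^z-1)=\sum_kb_kz^k$, where $b_0=1$ and $|b_k|\le1$, and set $\tilde w=\sum_{k<L}b_k\delta^k\partial_H^kw$. A geometric series gives the first claim.

Expand each term of $\tilde w(A+\delta H)-\tilde w(A)$ by Taylor's formula, through derivatives of $w$ of order $L$. The coefficient of $\delta^i\partial_H^iw$ is $\sum_{k<i}b_k/(i-k)!$, which is $1$ for $i=1$ and $0$ for $2\le i\le L$. The remainders total at most $L(C_1c)^{L+1}e^{C_0c}w(A)$, which is at most $e^{-L}w(A)$ for small $c$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:update}}
Let $\Sigma=\Omega^{-1}$, $\lambda=v^\top\Sigma v$ and $\beta=\Sigma v/\lambda$. Gaussian regression gives $X=\beta y^\top+E$, where $E$ is independent of $y$ and has independent $N(0,\Sigma-\lambda\beta\beta^\top)$ columns. Given $(y,t,O)$, the procedure multiplies $X$ on the right by a matrix with orthonormal columns. Therefore $X'=\beta y'^\top+E'$, where $y'^\top$ is $\sqrt{2tz}$ times the first row of $O$. The matrix $E'$ is independent of $y'$ and has $k$ independent columns with the same law as those of $E$.

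Now $z$ is gamma with shape $(k+1)/2$ and rate $1/\lambda$. Given $N$, it is gamma with shape $(k+1)/2+N$ and rate $1+1/\lambda$, and is independent of $t$. The two beta parameters sum to this shape. Hence $tz$ is gamma with shape $k/2$ and rate $1+1/\lambda$, whatever the value of $N$. It follows that $y'\sim N(0,\lambda'I_k)$ with $\lambda'=\lambda/(1+\lambda)$. The columns of $X'$ are thus independent centered Gaussians with covariance
\[
\Sigma-(\lambda-\lambda')\beta\beta^\top=\Sigma-\frac{\Sigma vv^\top\Sigma}{1+\lambda}=(\Omega+vv^\top)^{-1}.\qquad\blacksquare
\]

\subsection{Proof of Theorem~\ref{thm:upper}}
Put $\epsilon_n=\sqrt{s\log(pq)/n}$, which we may take smaller than any fixed constant. Both values of $U_h$ have positive probability given $(A,U_{-h})$. So $A_h$ and $A_h+B_h$ have eigenvalues in $[1/\kappa,\kappa]$, and $\|B_h\|_\op\le\kappa$. The proof has two steps.

\textit{Step 1: One candidate is accurate.}
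Fix a set $V$ of $d$ nodes covering the edges of $B_h$. The entries of $g(B)$ have bounded sub-exponential norms. By \eqref{eq:ee}, Lemma~\ref{lem:iter} applies on $\cK_V$ with $\epsilon=0$ and $\|\xi^*\|_F\le\kappa\sqrt{2s}$. Keeping the $s$ largest edges at most doubles the error. The resulting candidate $B^\circ$ satisfies $\|B^\circ-B_h\|_F\precsim\epsilon_n$ and is not discarded.

Condition on the first half of the sample. By Lemma~\ref{lem:conc}, all entries of $\bar g(B^\circ)-\EE g(B^\circ)$ are $O(\sqrt{\log(pq)/n})$. With \eqref{eq:ee}, this gives $\|\bar g(B^\circ)\|_{(4s)}\precsim\epsilon_n$.

\textit{Step 2: Inaccurate candidates are rejected.}
For a candidate $B$, let $\Delta=B-B_h$, which has at most $4s$ nonzero entries. Let $S$ and $S^*$ be the conditional covariance of $Y$ for the choices $B$ and $B_h$. Then
\[
\langle\Delta,g(B)\rangle=W_h\bigl(Y^\top\Delta Y-\langle\Delta,S\rangle\bigr)+W_h\langle\Delta,S-S^*\rangle+\langle\Delta,W_hS^*\rangle .
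\]
The first term is conditionally a centered Gaussian quadratic form, with sub-exponential norm $O(\|\Delta\|_F)$. The maps $B\mapsto B_\pm$ are $1$-Lipschitz in Frobenius norm, since $B_\pm$ is the projection of $\pm B$ onto a convex cone. Hence $\|S-S^*\|_F\le\kappa^2\|\Delta\|_F$, and the second term is $O(\|\Delta\|_F^2)$. Apply Lemma~\ref{lem:conc} to these two terms with $x\asymp s\log(pq)$, and take a union bound over the at most $p^s$ candidates.

The matrix $W_hS^*$ has bounded entries and does not depend on the candidate. Its average deviates entrywise by $O(\sqrt{\log(pq)/n})$, and $\|\Delta\|_1\le2\sqrt s\|\Delta\|_F$. Altogether, every candidate satisfies
\[
\|\Delta\|_F\,\|\bar g(B)\|_{(4s)}\ge\langle\Delta,\bar g(B)\rangle\ge\Lambda^{-1}\|\Delta\|_F^2-C\epsilon_n\bigl(\|\Delta\|_F+\|\Delta\|_F^2\bigr).
\]
The selected candidate has $\|\bar g(\hat B_h)\|_{(4s)}\precsim\epsilon_n$ by Step 1, so its error is $O(\epsilon_n)$. With large enough constants, the failure probabilities summed over $h$ are at most $(pq)^{-2}$. $\blacksquare$

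\subsection{Proof of Theorem~\ref{thm:lower}}
In this proof $A$ denotes the midpoint of the two precision matrices, so that the baseline is $A-B/2$. Put $\Omega_\pm=A\pm B/2$ and $\Sigma_\pm=\Omega_\pm^{-1}$. Let $\cO_x$ be the Frobenius ball of radius $x\varrho$ about $I$ in the space of symmetric matrices. Fix $\varrho$ so small that the eigenvalues of $\Omega_\pm$ lie in $(1/\kappa,\kappa)$ on $\cO_4$.

Let $\partial_{ab}$ be the derivative along the symmetrization of the $(a,b)$ matrix unit. Then $\partial g=(\partial_{ab}g)$ is symmetric and $\partial_Hg=\tr(H\partial g)$. The characteristic function of $m$ replicates is
\[
g_{\pm,t}(A)=\exp\{-\tr(t^\top\Sigma_\pm t)/2\},\qquad t\in\R^{r\times m}.
\]
Let $\cI_k$ be the set of operators $\cL_++\cL_-$ in which $\cL_\pm$ is a linear differential operator of order at most $k$, with smooth coefficients, that annihilates every $g_{\pm,t}$. This set is closed under addition and under multiplication by smooth functions. Composition on the left with a derivative maps $\cI_k$ into $\cI_{k+1}$.

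The formal adjoint $\cL_\pm^*$ produces perturbations of the law of $A$ that are invisible in one of the two groups. We will write a translation of this law as a sum of two such perturbations. Specifically, Steps 1--3 establish the following claim.

\medskip\noindent
$(\star)$ \emph{There is a real analytic $\phi$ on $\cO_4$, zero at $I$ and negative elsewhere, such that for large $L$ the function $w=e^{L\phi}$ satisfies $\partial_Hw=\cL^*w$. Here $\cL$ is a linear combination of fixed elements of $\cI_{2m}$ with coefficients $O(1)$ and fixed elements of $\cI_{2m+1}$ with coefficients $O(1/L)$.}
\medskip

\textit{Step 1: Differential equations for $m$ replicates.}
We encode minors with anticommuting variables, as is done for Capelli identities \citep{iu}. Let $e_1,\dots,e_r,f_1,\dots,f_r$ generate an exterior algebra. The products $e_af_b$ commute with one another, and we assign them degree one. Define
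\[
[M]=\sum_{a,b}M_{ab}e_af_b,\qquad D=\sum_{a,b}e_af_b\,\partial_{ab},\qquad\sigma_\pm=[\Sigma_\pm].
\]
The operator $D$ obeys the product rule. A term $-P\,(dA)\,Q$ in the differential of a matrix $M$, with $P,Q$ symmetric, contributes to $D[M]$ the amount
\[
-\tfrac12\sum_{a,b,c,d} e_af_be_cf_d\,(P_{ca}Q_{bd}+P_{cb}Q_{ad})=\tfrac12[P][Q].
\]
Indeed, the first sum vanishes by symmetry in $a,c$, and exchanging $f_b$ with $f_d$ changes the sign of the second. Thus $D\sigma_\pm=\sigma_\pm^2/2$. Likewise $\omega=[\Sigma_\pm tt^\top\Sigma_\pm]$ satisfies $D\omega=\sigma_\pm\omega$. Since $Dg_{\pm,t}=g_{\pm,t}\,\omega/2$, we get $(D-j\sigma_\pm)(g_{\pm,t}\,\omega^j)=g_{\pm,t}\,\omega^{j+1}/2$. Now $\omega$ is a sum of $m$ elements of square zero, so $\omega^{m+1}=0$ and
\begin{equation}\label{eq:capelli}
(D-m\sigma_\pm)\cdots(D-\sigma_\pm)D\,g_{\pm,t}=0 .
\end{equation}

Let $\bar\sigma=(\sigma_++\sigma_-)/2$ and $\tau=(\sigma_+-\sigma_-)/2$, and let $\nabla$ act as $D-j\bar\sigma$ on elements of degree $j$. Because $D\tau=\bar\sigma\tau$, the operator $\nabla$ commutes with multiplication by $\tau$. The operator in \eqref{eq:capelli} equals $\prod_{j=1}^m(\nabla\mp j\tau)\,\nabla$.

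The polynomials $F_\pm(x)=\prod_{j=1}^m(x\mp j)$ are coprime. So each of the polynomials $1$ and $x$ has a unique representation $Q_+F_++Q_-F_-$ with $\deg Q_\pm\le m-1$. In the representation of $x$, uniqueness and $F_\pm(-x)=(-1)^mF_\mp(x)$ give $Q_-(x)=(-1)^{m-1}Q_+(-x)$. The coefficients of $x^{m-1}$ in $Q_\pm$ are therefore equal. If $m\ge2$ they also sum to zero, so that $\deg Q_\pm\le m-2$. Homogenize these identities and substitute the commuting pair $(\nabla,\tau)$. We conclude that all components of
\begin{equation}\label{eq:ideal}
\tau^{2m-1}\nabla,\qquad\tau^{2m-2}\nabla^2,\qquad\tau^{2m-3}\nabla^2\quad(\text{the last for }m\ge2),
\end{equation}
acting on scalar functions, belong to $\cI_{2m}$.

\textit{Step 2: Proof of $(\star)$ in case (b).}
We have $\tau=[N]$, where $N=-\Sigma_+B\Sigma_-/2$ is symmetric of rank $r_0\ge2m+1$. We claim that $M\mapsto\tau^{2m-1}[M]$ is injective. After a linear change of generators, $N$ is diagonal, with entries $N_i$ that are nonzero exactly for $i\le r_0$. Suppose that $\tau^{2m-1}[M]=0$.

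For $a\ne b$, choose $S\subset[r_0]\setminus\{a,b\}$ of size $2m-1$. The coefficient of $e_af_b\prod_{i\in S}e_if_i$ is a nonzero multiple of $M_{ab}$, so $M_{ab}=0$. The same argument applies if $a=b>r_0$. For $S\subset[r_0]$ of size $2m$, the coefficient of $\prod_{i\in S}e_if_i$ gives $\sum_{i\in S}M_{ii}/N_i=0$. As $r_0>2m$, these ratios are all equal and hence zero. This proves the claim.

An injective linear map depending smoothly on $A$ has a smooth left inverse. Since $\nabla g=[\partial g]$, \eqref{eq:ideal} yields $\partial_H\in\cI_{2m}$. Take $\cL=-\partial_H$ and $\phi(A)=-\|A-I\|_F^2$.

\textit{Step 3: Proof of $(\star)$ in case (a).}
Here $r=2m$, $J^2=I$ and $\tr J=0$. Put $\beta=b/2$ and
\[
K=AJA-\beta^2J=\Omega_+J\Omega_-=\Omega_-J\Omega_+ .
\]
Then $\tau=-\beta[K^{-1}]$, and $\bar\Sigma=(\Sigma_++\Sigma_-)/2$ satisfies $\bar\Sigma K=JA$. Define a scalar operator and a matrix of operators by
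\begin{align*}
\cD_1g&=\tr(K\partial g),\\
(\cD_2g)_{ad}&=2\sum_{b,c}K_{bc}\,\partial_{ab}\partial_{cd}g+\bigl\{JA\,\partial g+(\partial g)AJ+\tr(JA)\,\partial g\bigr\}_{ad}.
\end{align*}
We first show that $\cD_1\in\cI_{2m}$ and that the entries of $\cD_2$ are in $\cI_{2m+1}$.

Let $\Theta_k(M_1,\dots,M_k)$ be the coefficient of $z_1\cdots z_k$ in $\det(I+\sum_iz_iKM_i)$. We have $[M]^r=r!\det(M)\prod_ie_if_i$ for every $M$. Hence, for $k\le r$, the single component of $\tau^{r-k}[M_1]\cdots[M_k]$ is $\Theta_k$ times a smooth nonvanishing function of $A$. For $k>r$, $\Theta_k=0$. With $t_i=\tr(KM_i)$, $t_{ij}=\tr(KM_iKM_j)$ and so on,
\[
\Theta_1=t_1,\qquad\Theta_2=t_1t_2-t_{12},\qquad\Theta_3=t_3\Theta_2-t_1t_{23}-t_2t_{13}+t_{123}+t_{213}.
\]
The case $k=1$ and \eqref{eq:ideal} give $\cD_1\in\cI_{2m}$. For symmetric $\Psi$, the choice $M_3=K^{-1}\Psi K^{-1}$ gives $\Theta_3-t_3\Theta_2=\tr\{\Psi\cQ(M_1,M_2)\}$, where
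\[
\cQ(M_1,M_2)=M_1KM_2+M_2KM_1-\tr(KM_1)M_2-\tr(KM_2)M_1 .
\]
The element $\nabla^2g=D^2g-[\bar\Sigma][\partial g]$ is a sum of products $[M_1][M_2]$ with symmetric factors. By bilinearity and \eqref{eq:ideal}, the entries of $g\mapsto\cQ(\partial,\partial)g-\cQ(\bar\Sigma,\partial g)$ lie in $\cI_{2m}$, where derivatives act on $g$ only. When $m=1$, this uses $\Theta_3=0$ in place of the last operator in \eqref{eq:ideal}. Moreover,
\begin{align*}
\partial(\cD_1g)&=\sum_{b,c}K_{bc}\,\partial_{bc}\partial g+JA\,\partial g+(\partial g)AJ,\\
\cQ(\bar\Sigma,\partial g)&=JA\,\partial g+(\partial g)AJ-\tr(JA)\,\partial g-(\cD_1g)\bar\Sigma .
\end{align*}
It follows that
\[
\cD_2g=\cQ(\partial,\partial)g-\cQ(\bar\Sigma,\partial g)+2\partial(\cD_1g)-(\cD_1g)\bar\Sigma,
\]
so the entries of $\cD_2$ lie in $\cI_{2m+1}$.

Next we choose $w$. Let
\[
w\propto\det(A+\beta I)^{\nu_+}\det(A-\beta I)^{\nu_-},\qquad\nu_+=-L(1+\beta),\quad\nu_-=L(1-\beta),
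\]
normalized so that $w(I)=1$. Then $\phi=L^{-1}\log w$ is a sum over the eigenvalues $a>\beta$ of $A$ of a function with derivative $2\beta(1-a)/(a^2-\beta^2)$. Its unique maximum is at $I$.

For a matrix field $M$, write $\Div M=\sum_{c,d}\partial_{cd}M_{dc}$. A term $P\,(dA)\,Q$ in the differential of $M$ contributes $\frac12\{P^\top Q+\tr(P)Q\}_{ac}$ to $\sum_b\partial_{ab}M_{bc}$, and the trace of this matrix to $\Div M$. In particular,
\[
\sum_b\partial_{ab}K_{bc}=\tfrac12\{(r+2)JA+\tr(JA)I\}_{ac}.
\]
For a symmetric field $\Psi$ and compactly supported $g$, one integration by parts now gives
\begin{equation}\label{eq:parts}
\int\tr(\Psi\,\cD_2g)=\int\tr(V\partial g),\qquad V=-2\Psi^\flat K-r\Psi JA,\qquad\Psi^\flat_{db}=\sum_a\partial_{ab}\Psi_{da}.
\end{equation}

Fix a sign. Write $\alpha=\pm\beta$, $\nu=\nu_\pm$, $\tilde\nu=\nu_\mp$, $R=(A+\alpha I)^{-1}$ and $\tilde R=(A-\alpha I)^{-1}$, so that $\partial w=w(\nu R+\tilde\nu\tilde R)$. Take $\Psi=w(A-\alpha I)$. Then $\Psi^\flat=w(k_0I-2\alpha\nu R)$, where $k_0=\nu_++\nu_-+(r+1)/2$. Using
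\[
RK=JA-\alpha RJR^{-1},\qquad(A-\alpha I)JA=K+\beta^2J-\alpha JA,
\]
we find
\[
-V=w\bigl\{(2k_0+r)K+r\beta^2J-\alpha(4\nu+r)JA+4\beta^2\nu RJR^{-1}\bigr\}.
\]
Let $x=\tr(JR)$ and $\tilde x=\tr(J\tilde R)$. The contraction rule above gives $\Div(JA)=0$ and $\Div(RJR^{-1})=-x/2+(r+1)x/2=rx/2$. Consequently,
\begin{gather*}
\Div(wJ)=w(\nu x+\tilde\nu\tilde x),\qquad\Div(wJA)=-\alpha w(\nu x-\tilde\nu\tilde x),\\
\Div(wRJR^{-1})=w(\nu x+\tilde\nu\tilde x+rx/2).
\end{gather*}
The terms in $\tilde x$ cancel, leaving
\begin{equation}\label{eq:key}
-\Div V=(2k_0+r)\Div(wK)+4\beta^2(2\nu+r)\,\nu x\,w .
\end{equation}
By \eqref{eq:parts}, $-\Div V$ is the adjoint of $g\mapsto\tr\{(A-\alpha I)\cD_2g\}$ applied to $w$. Also $\cD_1^*w=-\Div(wK)$, and the sum of $\nu xw$ over the two signs is $\partial_Jw$. Hence \eqref{eq:key} gives $\partial_Jw=\cL^*w$ for
\[
\cL g=\sum_\pm\frac{\tr\{(A\mp\beta I)\cD_2g\}+(2k_0+r)\cD_1g}{4\beta^2(2\nu_\pm+r)}.
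\]
Since $|\nu_\pm|\asymp L$ and $k_0=O(L)$, this proves $(\star)$.

\textit{Step 4: The two baseline laws.}
Split the operator in $(\star)$ as $\cL_++\cL_-$. Let $\chi$ be smooth, equal to $1$ on $\cO_1$ and supported in $\cO_2$, and put $\eta_\pm=\cL_\pm^*(\chi w)$. A derivative of $w$ of fixed order $k$ is $O(L^kw)$. Therefore
\[
|\eta_\pm|\le CL^{2m}w,\qquad\eta_++\eta_-=\partial_Hw\ \text{ on }\cO_1,\qquad\int g_{\pm,t}\,\eta_\pm=0\ \text{ for all }t .
\]
For an integrable $f$, let $\mathcal M_\pm f=\int N(0,\Sigma_\pm)^{\otimes m}f(A)\,dA$. The last property says that the Fourier transform of $\mathcal M_\pm\eta_\pm$ vanishes. Thus $\mathcal M_\pm\eta_\pm=0$.

Let $\delta\le cL^{-2m}$. Since $\phi$ is analytic, Lemma~\ref{lem:em} applies to $w$ on $\cO_3$. Define
\[
f=\tilde w\,\mathbf 1_{\cO_1},\qquad f'=(\tilde w+\delta\eta_-)\,\mathbf 1_{\cO_1}.
\]
For small $c$, both are at least $w/4$ on $\cO_1$. They are therefore nonnegative, with mass at least $c'L^{-r^2}$. Write $\approx$ for equality up to $O(e^{-c'L})$ in $L^1$ or in total variation. On $\cO_3\setminus\cO_{1/4}$ we have $\phi\le-c'$, so truncation to $\cO_1$ has an exponentially small effect. With Lemma~\ref{lem:em}, this gives
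\[
f'\approx f+\delta\eta_-,\qquad f(\cdot+\delta H)\approx f+\delta(\eta_++\eta_-)\approx f'+\delta\eta_+ .
\]
Hence $\mathcal M_-f\approx\mathcal M_-f'$ and $\mathcal M_+\{f(\cdot+\delta H)\}\approx\mathcal M_+f'$. These relations remain valid, with a smaller $c'$, after $f$ and $f'$ are normalized.

Let $G$ and $G'$ be the laws of $A-B/2$ under $f$ and $f'$. In the model $(B,G')$, the laws of $X$ given $U_1=0$ and $U_1=1$ are $\mathcal M_-f'$ and $\mathcal M_+f'$. In the model $(B-\delta H,G)$ they are $\mathcal M_-f$ and $\mathcal M_+\{f(\cdot+\delta H)\}$. Both models satisfy Assumption~\ref{as:eig}. The total variation distance for $n$ subjects is $O(ne^{-c'L})$. Take $L=\lceil C\log n\rceil$. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:log}}
\textit{Part (i).}
Use one replicate per subject. Fix $h$, let $k=\min(4s,p)$, and let $T$ be a set of $k$ nodes containing all endpoints of edges of $B_h$. Given $A_h$ and $U_h=u$, the responses in $T$ have precision $M+u(B_h)_{TT}$, where $M$ is a Schur complement of $A_h$. Both matrices have eigenvalues in $[1/\kappa,\kappa]$. Let $P_u$ be this Gaussian law averaged over the marginal law of $A_h$, with density $p_u$. Bounding the ratio of determinants inside the average gives
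\[
\bigl|\log p_1(x)-\log p_0(x)+x^\top(B_h)_{TT}\,x/2\bigr|\le k\log\kappa .
\]
For $R\ge1$ and distinct $j,l\in T$, let $x$ equal $R$ in positions $j,l$ and zero elsewhere, and let $Q=x+[0,1/R]^T$. The quadratic form varies by $O(1)$ on $Q$. Therefore
\[
\log\{P_1(Q)/P_0(Q)\}=-R^2(B_h)_{jl}+O(1),\qquad P_u(Q)\ge e^{-C_1R^2}.
\]
Estimate $P_u(Q)$ by the average $\hat P_u(Q)$ of $|W_h|\mathbf 1\{U_h=u,\,X_T\in Q\}$. By Lemma~\ref{lem:conc}, with the stated probability all these estimates have error $O(\sqrt{\log(pq)/n})$. Choose $R^2=\log\{n/\log(pq)\}/(4C_1)$. The relative errors are then at most $1/2$. So $\hat b_{jl}(T)=-R^{-2}\log\{\hat P_1(Q)/\hat P_0(Q)\}$ is within $C/R^2$ of $(B_h)_{jl}$ for every such $T$.

Compute $\hat b_{jl}(T)$ for all sets $T$ of size $k$, with value zero when it is undefined. Let $\tilde B_h$ minimize $\max_{T,j,l}|\hat b_{jl}(T)-B_{jl}|$ over pairs $(E,B)$. Here $E$ is a set of at most $s$ edges, $B$ is supported on $E$, and $T$ ranges over the sets containing the endpoints of $E$. The true pair has criterion at most $C/R^2$. Some $T$ contains the endpoints of both the true and the selected edge sets. Hence every entry of $\tilde B_h-B_h$ is at most $2C/R^2$ in magnitude, which proves (i).

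\textit{Part (ii).}
We first work with two responses, and compare the effects $bI_2$ and $(b+\delta)I_2$.

\textit{Step 1: A baseline that looks scalar in each group.}
Put $z(a)=\log(1+b/a)$ and $z_0=z(1)$, and fix a small $t_0>0$. For $\zeta$ near $z_0$, let $A_\zeta$ be the random baseline for which $M=I+bA_\zeta^{-1}$ has eigenvalues $e^{\zeta\pm t_0}$ and a uniformly random eigenbasis. The covariance matrices in the two groups are
\[
A_\zeta^{-1}=(M-I)/b,\qquad(A_\zeta+bI)^{-1}=(I-M^{-1})/b .
\]
By characteristic functions, the law of one observation depends only on the laws of the variances in each fixed direction. For a unit vector $v$, the variable $v^\top M^{\pm1}v$ is distributed as $e^{\pm\zeta+Z}$, where $Z=\log(\cosh t_0+\sinh t_0\cos\theta)$ and $\theta$ is uniform. Thus in group $0$, $A_\zeta$ is equivalent to the scalar baseline $aI$ with $z(a)=\zeta+Z$. In group $1$, it is equivalent to the one with $z(a)=\zeta-Z$.

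The density of $Z$ on $(-t_0,t_0)$ is
\[
f_Z(t)=\frac{e^{t/2}}{\pi\sqrt{2\cosh t_0-2\cosh t}}\asymp(t_0-|t|)^{-1/2}.
\]
Consequently,
\[
w_0(t):=\int_t^{t_0}\{f_Z(x)-f_Z(-x)\}\,dx=\int_{|t|}^{t_0}(1-e^{-x})f_Z(x)\,dx\asymp(t_0-|t|)^{1/2}.
\]

\textit{Step 2: Smoothing.}
Let $\varphi$ be the $N(z_0,1/L)$ density. On the interval $|z(a)-z_0|<4t_0$, define
\[
w(a)=\int_{-t_0}^{t_0}w_0(t)\varphi(z(a)-t)\,dt,\qquad h_\pm(a)=|z'(a)|\int_{-t_0}^{t_0}f_Z(\pm t)\varphi(z(a)-t)\,dt .
\]
For $\zeta\sim\varphi$, the equivalent scalar baselines in groups $0$ and $1$ have densities $h_+$ and $h_-$. Since $z'<0$, we have $w'=h_+-h_-$.

Partition $(-t_0,t_0)$ into $L$ equal intervals. On each, $\varphi(z(a)-t)$ varies by a bounded factor, and the mass of $f_Z$ is at most $CL$ times that of $w_0$. Hence $h_+\le CLw$. The function $w$ is a positive mixture of functions $e^{L\phi}$ with $\phi$ uniformly analytic, so Lemma~\ref{lem:em} applies. For $\delta\le c/L$ it gives $\tilde w\ge\delta h_+$ with
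\[
\tilde w(\cdot-\delta)\approx\tilde w-\delta h_++\delta h_- .
\]

\textit{Step 3: The two models.}
Restrict $a$ to $|z(a)-z_0|\le3t_0$ and $\zeta$ to $|\zeta-z_0|\le t_0$. This changes all measures by $O(e^{-c'L})$, while $\int\tilde w\asymp1$.

The first model has effect $(b+\delta)I$ and a scalar baseline with density proportional to $\tilde w$. The second has effect $bI$. Before normalization, its baseline law is the sum of the scalar law with density $\tilde w-\delta h_+$ and $\delta$ times the law of $A_\zeta$. In group $0$, both are equivalent to precision $aI$ with density $\tilde w$. In group $1$, they are equivalent to precision $(a+b)I$ with densities $\tilde w(\cdot-\delta)$ and $\tilde w-\delta h_++\delta h_-$. The distance per subject is therefore $O(e^{-c'L})$.

Exchanging the two groups gives a second such pair, with effects $-(b+\delta)I_2$ and $-bI_2$. Take the direct sum of independent copies of the two constructions, and rotate $\mathrm{diag}(I_2,-I_2)$ into $J$. For small $b$ and $t_0$, Assumption~\ref{as:eig} holds. Setting $L=\lceil C\log n\rceil$ completes the proof. $\blacksquare$

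\subsection{Proofs of the Corollaries}
The upper bounds in Corollary~\ref{cor:threshold} are Theorems~\ref{thm:upper} and~\ref{thm:log}(i). Two models at total variation distance below $1/2$ cannot both be identified with probability $3/4$. Theorems~\ref{thm:lower}(a) and~\ref{thm:log}(ii) therefore give the logarithmic lower bounds.

For the parametric lower bound, take $A=I$. Consider the $M=qp(p-1)$ models in which one covariate has one edge of weight $\pm\epsilon$. Each has Kullback--Leibler divergence at most $Cnm\epsilon^2$ from the model without effects. For $\epsilon=c\sqrt{\log(pq)/n}$, this is at most $(\log M)/100$. By \citet[Theorem 2.5]{tsybakov}, every test among these $M+1$ models then has maximal error probability at least
\[
\frac{\sqrt M}{1+\sqrt M}\Bigl(0.98-\sqrt{0.02/\log M}\Bigr)>\frac14 .
\]

For Corollary~\ref{cor:support}, sufficiency follows by thresholding $\hat B_h$ at $\delta/2$. For necessity, apply Theorem~\ref{thm:lower}(b) with $B$ a small fixed multiple of the adjacency matrix of $m+1$ disjoint edges, and $H$ that of one further edge. The two effects have different supports and at most $m+2\le s$ edges. $\blacksquare$

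\section{Relation to the Natural Parametrization}\label{app:ext}

\subsection{Covariate Effects on the Mean}
Extend \eqref{eq:model} by a mean $\mu$ with $\Omega\mu=a+\Gamma U$, where the pair $(a,A)$ has an unknown law and is independent of $U$. This is the natural parametrization of \citet{ly}, before their row scaling, with a random intercept. Let $\gamma_h$ be the $h$-th column of $\Gamma$.

\begin{proposition}\label{prop:mean}
Suppose that each subject has $m+1$ replicates. Then Theorems~\ref{thm:upper} and~\ref{thm:log}(i) hold with no condition on the means. In the setting of Theorem~\ref{thm:upper}, suppose also that $\EE\|\mu\|_2^2\le\kappa$ and that each $\gamma_h$ has at most $s$ nonzero entries. Then some estimators satisfy $\max_h\|\hat\gamma_h-\gamma_h\|_2\precsim\sqrt{s\log(pq)/n}$ with probability at least $1-2(pq)^{-2}$.
\end{proposition}
\begin{proof}
Orthonormal contrasts give $m$ centered replicates that are conditionally independent of the subject average $\bar x$. This proves the first claim.

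Compute $\hat B_h$ on half of the subjects and condition on it. On the other half, define $M$, $Y$, $S_0$ and $S_1$ as in Section~\ref{sec:est}, with $B=\hat B_h$. Set
\[
g(\gamma)=W_h\{YY^\top(M\bar x+U_h\gamma)-\bar x\}.
\]
The expression in braces has conditional mean $(\Omega+M)^{-1}(U_h\gamma-\Omega\mu)$. With $a_h=a+\sum_{l\ne h}U_l\gamma_l$, it follows that
\[
\EE g(\gamma)=(\EE S_1)(\gamma-\gamma_h)-\EE\{S_1(\hat B_h-B_h)S_0\,a_h\}.
\]
The moment condition and the bounds on $\pi_h$ give $\EE\|a_h\|_2^2\le C$ and $\|\gamma_h\|_2\le C$. So the last term has norm $O(\|\hat B_h-B_h\|_F)$. Since $\rank M\le m$, we also have $\EE\|M\bar x\|_2^2\le C$. The entries of $g(\gamma)$ therefore have bounded variance on the ball $\|\gamma\|_2\le C$. Apply Lemma~\ref{lem:iter} on this ball and take a union bound over $h$.
\end{proof}

\subsection{Constant Conditional Variances}
In the models of \citet{zl} and \citet{ly}, no covariate changes the diagonal of $\Omega$. In high dimensions, our lower bounds survive this restriction on the unmeasured covariates.

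\begin{proposition}\label{prop:diag}
Let $p\ge Cn$. The two models in Theorem~\ref{thm:lower} or Theorem~\ref{thm:log}(ii) can be replaced by models with the same effects and baselines of the form $\kappa I+\sum_lV_lE_l$. Each $E_l$ is the adjacency matrix of one edge, and the $V_l$ are bounded, have mean zero and are independent of $U$. Assumption~\ref{as:eig} holds with $4\kappa$ in place of $\kappa$, and the total variation distance is at most $1/4$.
\end{proposition}
\begin{proof}
Let $A$ be the original $r\times r$ baseline and $B$ the effect. Add $r$ blocks of $N$ nodes. Let $O\in\R^{rN\times r}$ have independent uniform entries $\pm N^{-1/2}$ in block $l$ of column $l$, and zeros elsewhere. Draw $O$ afresh for each subject. Put $F=O(\kappa I-A)^{1/2}$, and use the precision matrix with quadratic form
\[
x^\top(A+U_1B)x+\|\sqrt\kappa\,z-Fx\|_2^2=\kappa\|x\|_2^2+\kappa\|z\|_2^2+U_1\,x^\top Bx-2\sqrt\kappa\,z^\top Fx .
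\]
Give any remaining nodes precision $\kappa$. The right side has the required form. The left side gives the eigenvalue bounds, since $\|F\|_\op\le\sqrt\kappa$. It also shows that the first $r$ responses keep their original law.

Let $y_l\in\R^m$ be row $l$ of $(\kappa I-A)^{1/2}X$. Given $(A,U,X)$, the new rows in block $l$, multiplied by $\sqrt\kappa$, are independent equal mixtures of $N(\pm y_l/\sqrt N,I_m)$. Each has $\chi^2$ divergence $\cosh(\|y_l\|_2^2/N)-1$ from $N(0,I_m)$, and hence Kullback--Leibler divergence at most $\|y_l\|_2^4/(2N^2)$. The whole sample is thus within divergence $Cn/N$ of the original sample with independent noise appended. Take $N$ to be a large multiple of $n$ and apply Pinsker's inequality to each model.
\end{proof}

\end{document}
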